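# How Many Local Maxima Does Modal Linear Regression Have?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Modal linear regression maximizes a normal-kernel objective function with bandwidth $h$, and the search is usually restarted several times to guard against local maxima. This article counts those maxima. We fix the number $p\ge2$ of coefficients, intercept included, and consider a random sample in which the predictors have a density bounded above and below on a convex body and the response has a regular sub-Gaussian conditional density. For every deterministic bandwidth sequence, the count is governed by $\nu_n=n^p/\{1+nh\sqrt{\log(e+h)}\}$. It has exact order $\nu_n$ in probability if $\nu_n\to\infty$, and it equals one with probability tending to one if $\nu_n\to0$. Thus, the usual bandwidth of order $n^{-1/7}$ produces of order $n^{p-6/7}$ local maxima, and multiple maxima persist until $h$ is of order $n^{p-1}/\sqrt{\log n}$. For one predictor, under an additional continuity condition, we obtain a Poisson limit at this threshold and the limit law of the critical bandwidth, with explicit constants.

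*Key words:* critical bandwidth, elemental fit, Kac–Rice formula, local maxima, modal regression

## 1. Introduction

The number of local maxima of an objective function is a basic measure of how far it is from being concave. For estimators of location, this number has been studied in detail. Reeds (1985) showed that the number of false maxima of the Cauchy likelihood is asymptotically Poisson with mean $1/\pi$. The modes of kernel density estimators, and the critical bandwidth at which only one remains, were studied by Silverman (1981) and Mammen *et al.* (1992). For normal samples and a wide polynomial range of bandwidths, Geshkovski *et al.* (2024) proved that the expected number of modes on the whole line is of order $h^{-1}\sqrt{\log(1/h)}$.

Results for regression are of a different kind. For fixed smooth non-convex losses, Loh (2017) and Mei *et al.* (2018) gave conditions under which the local optimum is unique *within a bounded ball*. Maillard *et al.* (2020) and Montanari & Saeed (2026) studied exponential growth rates of the number of critical points or local minima when the dimension is proportional to the sample size. Krivulin (1992) counted the local minima of the least median of squares criterion. General bounds for normal mixtures, such as that of Améndola *et al.* (2020), are exponential in the number of components. We know of no previous determination of the number of local maxima of a kernel regression criterion over the whole parameter space.

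Let $(x_i,y_i)$, $i=1,\ldots,n$, be a random sample, where $x_i=(1,z_i^T)^T\in\mathbb R^p$ and $p\ge2$ is fixed. Yao & Li (2014) estimate a linear conditional mode by maximizing

$$Q_h(\beta)=\frac1n\sum_{i=1}^n\phi_h(y_i-x_i^T\beta),\tag{1}$$

where $\phi_h$ is the $N(0,h^2)$ density. They note that their modal expectation–maximization (MEM) algorithm depends on its starting point. They also consider two very different bandwidths: $h$ of order $n^{-1/7}$ in general, and $h\to\infty$ for the slopes when the errors are independent of the predictors. We ask how the number $N_n(h)$ of local maxima of (1) depends on $n$ and $h$ across this entire range. For bounded continuous designs and regular sub-Gaussian responses, as specified in the Appendix, the answer is given by

$$\nu_n=\frac{n^p}{1+nh\sqrt{\log(e+h)}}.\tag{2}$$

The main findings are as follows:

(i) $N_n(h)$ has exact order $\nu_n$ in probability whenever $\nu_n\to\infty$. In particular, the order is $n^{p-1}/h$ when $h$ is bounded and $nh\ge1$.

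(ii) When $h\to0$ and $nh\to\infty$, nearly all local maxima have slopes of order $nh$. They therefore lie outside the region covered by any bounded-ball result.

(iii) The threshold for a unique local maximum is $h\asymp n^{p-1}/\sqrt{\log n}$. Without predictors, any bandwidth exceeding the range of the data would suffice.

(iv) For $p=2$, under a continuity condition, the number of false maxima at the threshold is asymptotically Poisson. Its mean is determined by the conditional Gini mean difference of the response.

Section 2 states the results, and Section 3 applies them to two models. Section 4 lists what remains open. The technical conditions and all proofs are in the Appendix.

## 2. Local maxima of the modal regression objective

### 2.1. Introduction to the counting problem

Write $\beta=(a,b^T)^T$, where $a$ is the intercept. For a set $I$ of $p$ indices, the *elemental fit* $\beta_I$ is the coefficient vector that fits those $p$ observations exactly. All bandwidths are deterministic.

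Conditions (A1)–(A3) require that $z$ has a density bounded above and below on a convex body, that $f(y\mid z)$ is sub-Gaussian with a logarithmic derivative of at most linear growth, and that the joint density has bounded variation. They allow skewness and heteroscedasticity. The conditional mode need not be linear.

*Example 1.* This heuristic explains (2) for $p=2$ and $1/n\le h\le1$. Two observations whose predictors differ by about $1/(nh)$ typically determine a line with slope of order $nh$. The band of half-width $h$ around this line has horizontal width of order $1/n$, so it is often free of other observations. Tilting or shifting the line then loses one of the two points and gains almost nothing, which creates a local maximum. There are about $n^2/(nh)=n/h$ such pairs.

The harder part is the converse. One must show that the remaining elemental fits, and bands containing many observations, do not produce a larger number.

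### 2.2. Traps for the MEM algorithm

Given $\beta^{(k)}$, the MEM algorithm takes $\beta^{(k+1)}$ to be the weighted least squares estimate with weights $\phi_h(y_i-x_i^T\beta^{(k)})$.

**Theorem 2.1.** *Assume (A1) and (A2), and let $\nu_n\to\infty$. For every $\varepsilon>0$, there is $c>0$ such that, for all large $n$ and with probability at least $1-\varepsilon$, there are at least $c\nu_n$ disjoint compact sets with the following properties. Each contains a local maximum of $Q_h$. Each contains an elemental fit from which the MEM algorithm never leaves the set. On each, $Q_h\le(p+1)/(\sqrt{2\pi}\,nh)$.*

When $h\to0$ and $nh\to\infty$, the global maximum of $Q_h$ is bounded away from zero in probability, so these solutions are far from optimal.

### 2.3. Order of the number of local maxima

We first treat bounded bandwidths, for which the result is non-asymptotic.

**Theorem 2.2.** *Assume (A1)–(A3), and fix $h_1>0$. There are constants $c,C>0$ such that, for all $n\ge2p$ and $0<h\le h_1$,*

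$$\frac{c\,n^p}{1+nh}\le \mathrm E N_n(h)\le\frac{C\,n^p}{1+nh}.$$

*If also $nh\ge1$ and $0<\varepsilon\le1$, the expected number of local maxima with $1+|b|\notin[\varepsilon nh,\,nh/\varepsilon]$ is at most $C(\varepsilon^{1/4}+h^{3/4})\,n^{p-1}/h$.*

The next theorem places no restriction on the bandwidth.

**Theorem 2.3.** *Assume (A1)–(A3), and let $h=h_n$ be any positive sequence. Then $N_n(h)-1=O_p(\nu_n)$. If $\nu_n\to\infty$, then also $\nu_n/N_n(h)=O_p(1)$. Consequently,*

$$P\{N_n(h)=1\}\to\begin{cases}1,& \text{if } h\sqrt{\log n}/n^{p-1}\to\infty,\\ 0,& \text{if } h\sqrt{\log n}/n^{p-1}\to0.\end{cases}$$

The upper bounds use the Kac–Rice method (Azaïs & Wschebor, 2009). We expand the Hessian determinant by the Cauchy–Binet formula and integrate out one subset of variables at a time; Bürgisser *et al.* (2019) used a similar device for random fewnomials. That step alone gives only $O(n^p)$. The remaining factor comes from the cube-slicing inequality of Ball (1989) and cancellation in the Hessian when $h$ is bounded, and from the radial derivative of $Q_h$ when $h$ is large. No normal approximation is needed.

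### 2.4. Critical bandwidth

In analogy with Silverman (1981), let $h_n^*=\sup\{h:N_n(h)>1\}$. Let $\Gamma=\mathrm E|Y-Y'|$, where $Y$ and $Y'$ are conditionally independent responses at the same random predictor value.

**Theorem 2.4.** *Let $p=2$, and assume (A1), (A2) and the continuity condition (A4). For every $\tau>0$,*

$$N_n\!\left(\frac{\tau n}{\sqrt{\log n}}\right)-1\xrightarrow{D}\mathrm{Poisson}\!\left(\frac{\Gamma}{4\tau}\right)
\quad\text{and}\quad
P\!\left(h_n^*\le\frac{\tau n}{\sqrt{\log n}}\right)\to e^{-\Gamma/(4\tau)}.$$

This is a regression counterpart of the theorem of Reeds (1985). Here, the false maxima come from nearly tied predictors, whereas in his problem they come from outlying observations.

## 3. Application to two models

The normal linear model with predictors uniform on a convex body satisfies all our conditions. Although its likelihood has a unique maximum, (1) has of order $n^{p-6/7}$ local maxima when $h\asymp n^{-1/7}$. For $p=2$ and error variance $\sigma^2$, we have $\Gamma=2\sigma/\sqrt\pi$, whatever the regression coefficients.

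The simulation model of Yao & Li (2014) is $Y=1+3X+(1+2X)\epsilon$, with $X\sim U(0,1)$ and $\epsilon\sim0.5N(-1,2.5^2)+0.5N(1,0.5^2)$. It also satisfies the conditions. At $h\asymp n^{-1/7}$, there are of order $n^{8/7}$ locally optimal lines, eventually more than there are observations. Direct calculation gives $\Gamma=2\mathrm E|\epsilon-\epsilon'|\approx4.32$, so the median of $h_n^*$ is asymptotically about $1.56\,n/\sqrt{\log n}$.

## 4. Summary and discussions

Under (A1)–(A3), we have determined the order of the number of local maxima of the modal regression objective, from bandwidths so small that it is comparable with the number of elemental fits up to the threshold for uniqueness. When $h\to0$ and $nh\to\infty$, the maxima are numerous, but a fixed bound on the slopes excludes all but a vanishing fraction of them.

We have not identified the leading constant for bounded $h$, or the limit law at the threshold for $p\ge3$. Unbounded designs, data-driven bandwidths and other kernels also remain to be studied.

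## Appendix

We use the following conditions, in which $C_0$ and $c_0$ are positive constants.

(A1) The density of $z$ vanishes outside a compact convex set $D\subset\mathbb R^{p-1}$ with non-empty interior, and is bounded away from zero and infinity on $D$.

(A2) For all $z\in D$ and $y\in\mathbb R$, $0<f(y\mid z)\le C_0e^{-c_0y^2}$ and $|\partial_y\log f(y\mid z)|\le C_0(1+|y|)$.

(A3) The joint density $F$ of $(z,y)$ satisfies $\int|F(s+v)-F(s)|\,ds\le C_0|v|$ for all $v\in\mathbb R^p$.

(A4) The density of $z$, and $f(y\mid z)$ for each $y$, are continuous in $z\in D$.

Below, $c$ and $C$ are positive constants that do not depend on $n$, $h$ or $\beta$ and may change from line to line. For a given $\beta$, write

$$t=x^T\beta,\quad r=y-t,\quad u=r/h,\quad w=e^{-u^2/2},\quad B=1+|b|,\quad \rho=h\sqrt{\log(e+h)}.$$

Subscripts refer to observations, and $X_I$ is the matrix with rows $x_i^T$, $i\in I$. Note that $\sum_jw_j=\sqrt{2\pi}\,nhQ_h$.

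By (A2), $f(y\mid z)\ge c$ for $|y|\le3$. By (A1) and (A2), $t$ has density at most $C/|b|$, and $(t,y)$ has density at most $C|b|^{-1}e^{-c_0y^2}$. Almost surely, any $p$ of the $x_i$ are linearly independent. Hence, $\limsup_{|\beta|\to\infty}\sum w_j\le p-1$, while $\sum w_j\ge p$ at an elemental fit. So a global maximum exists and $N_n(h)\ge1$.

*Proof of theorem 2.1:* Let $V=M(1+n\rho)$, where $M$ is large; constants in this proof do not depend on $M$. Call a $p$-set $I$ *steep* if the following hold, for a small fixed $c_*>0$:

(a) $|y_i|\le3$ for $i\in I$;

(b) any $p-1$ of the vectors $x_i$, $i\in I$, have Gram determinant at least $c_*$, and so do the $p$ vectors $(x_i^T,y_i)^T$;

(c) $0<|\det X_I|\le1/V$.

Given any $p-1$ of the observations, (b) and (c) confine the remaining $z$ to a slab of width $C/V$. The conditional probability that $I$ is steep is therefore at most $C/V$.

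The unconditional probability is at least $c/V$. To see this, take $z_1,\ldots,z_{p-1}$ in small fixed neighbourhoods of affinely independent interior points of $D$. Take $z_p$ by moving a convex combination of them, with all weights at least $1/(2p)$, a distance at most $c/V$ normal to their affine hull. Take $y_1,\ldots,y_{p-1}\in[0,1]$ and $y_p\in[2,3]$. The Gram determinants in (b) are bounded below when the normal displacement is zero, and hence also when $M$ is large.

The number $U$ of steep sets thus satisfies $\mathrm EU\asymp n^p/V=\nu_n/M$. Each $I$ overlaps $O(n^{p-1})$ other sets, so

$$\mathrm{Var}(U)\le \mathrm EU\,(1+Cn^{p-1}/V).$$

Therefore, $U/\mathrm EU\to1$ in probability when $\nu_n\to\infty$.

Fix a steep $I$. The Gram determinant of the $(x_i^T,y_i)^T$ equals $(\det X_I)^2(1+|\beta_I|^2)$, and $|a_I|\le3+C|b_I|$. Hence, $|b_I|\ge cV$. For $z\in D$, write $x=\sum_{i\in I}\gamma_ix_i$ and $t=x^T\beta_I$. Then $(x^T,t)=\sum\gamma_i(x_i^T,y_i)$, so (a) and (b) give $\sum|\gamma_i|\le C_*(1+|t|)$ for a constant $C_*\ge1$. Define

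$$\delta=\frac{\min(h,1)}{2C_*},\qquad \eta=1-e^{-\delta^2/(2h^2)},\qquad \mathcal B_I=\{\beta:|y_i-x_i^T\beta|\le\delta,\ i\in I\}.$$

Then $c(1+h)^{-2}\le\eta\le1/8$. For $\beta\in\mathcal B_I$, we have $|x^T\beta-t|\le\min(h,1)(1+|t|)/2$. Because $|t|\le|y|+|y-t|$, the weight $w$ of an observation $(x,y)$ is at most

$$W=\exp\left[-\{|y-t|-h(1+|y|)\}_+^2/(8h^2)\right]$$

throughout $\mathcal B_I$. Moreover,

$$\int\min(1,W/\eta)\,dt\le2h(1+|y|)+Ch\sqrt{\log(e/\eta)}\le C\rho(1+|y|).$$

Using the bound on the density of $(t,y)$, we obtain, conditionally on the observations in $I$,

$$P\Big(\sum_{j\notin I}W_j\ge\eta\Big)\le n\,\mathrm E\min(1,W/\eta)\le Cn\rho/V\le C/M.$$

Call a steep set *isolated* if $\sum_{j\notin I}W_j<\eta$. By Markov's inequality, there are at least $\mathrm EU/4$ isolated sets with probability at least $1-C/M-o(1)$. For a large fixed $M$, their expected number is at least $c\nu_n$, for all $n\ge2p$ and $h>0$.

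Let $I$ be isolated. Then $\sum w_j\ge p$ at $\beta_I$, whereas $\sum w_j<p$ on the boundary of $\mathcal B_I$. Thus, $\mathcal B_I$ contains a local maximum in its interior. On $\mathcal B_I$, we have $\sum w_j<p+1$, and $w_j>1/2$ exactly when $j\in I$. The boxes of different isolated sets are therefore disjoint.

Finally, let $\pi_j$ be the normalized MEM weights at $\beta^{(k)}$. As in Yao & Li (2014), Jensen's inequality gives

$$\log\frac{Q_h(\beta)}{Q_h(\beta^{(k)})}\ge\sum_j\pi_j\log\frac{w_j(\beta)}{w_j(\beta^{(k)})}.$$

The right side is concave, vanishes at $\beta^{(k)}$ and is maximized at $\beta^{(k+1)}$. So $Q_h\ge Q_h(\beta^{(k)})$ on the whole segment joining these points, and the algorithm started at $\beta_I$ cannot cross the boundary of $\mathcal B_I$. □

For the upper bounds, let $\psi(u)=ue^{-u^2/2}$. Its derivative satisfies $|\psi'|\le1$ and is positive exactly on $(-1,1)$. Define

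$$S=\sum_j\psi(u_j)x_j,\qquad H=\sum_j\psi'(u_j)x_jx_j^T,\qquad T_j=w_jt_j(t_j-y_j).$$

The gradient of $Q_h$ is a positive multiple of $S$, and $\partial S/\partial\beta=-H/h$. Because $\sum T_j=-h\beta^TS$, we have $\sum T_j=0$ at every stationary point. Let $H_+$ be defined like $H$, with $\psi'_+=\max(\psi',0)$ in place of $\psi'$. When $H\succ0$, the Cauchy–Binet formula gives

$$\det H\le\det H_+=\sum_I(\det X_I)^2\prod_{i\in I}\psi'_+(u_i).\tag{3}$$

Let $\chi_\delta$ be the uniform density on $[-\delta,\delta]^p$.

**Lemma 1.** *Let $n\ge2p$. The expected number of local maxima in an open set $O$ is at most $\int_OK(\beta)\,d\beta$, where*

$$K(\beta)=\sup_{\delta>0}h^{-p}\,\mathrm E\Big[\chi_\delta(S)\,1\Big\{H\succ0,\ \sum T_j<1\Big\}\det H\Big].$$

*Further, for non-negative functions $G_i$, conditionally on the design and on $y_j$, $j\notin I$,*

$$h^{-p}\,\mathrm E\Big[\chi_\delta(S)\prod_{i\in I}\psi'_+(u_i)G_i(y_i)\Big]\le\frac1{|\det X_I|}\prod_{i\in I}\sup_{|y-t_i|\le h}G_i(y)f(y\mid z_i).\tag{4}$$

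*Proof.* Fix the design. The derivative of $S$ with respect to $(y_1,\ldots,y_n)$ has rank $p$ unless at least $n-p+1\ge p+1$ of the $u_j$ equal $\pm1$. This can happen for some $\beta$ only if the response vector lies in a finite union of hyperplanes. Outside that null set, the parametric form of Sard's theorem shows that, for almost every response vector, $H$ is non-singular at every zero of $S$.

Almost surely, therefore, every local maximum has a neighbourhood on which $H\succ0$, $\sum T_j<1$ and $S$ is a diffeomorphism. For small $\delta$, the integral of $h^{-p}\chi_\delta(S)\det H$ over this neighbourhood is one. Fatou's lemma and Tonelli's theorem give the first claim.

For (4), substitute $v_i=\psi(u_i)$ on $|u_i|<1$, so that $dv_i=h^{-1}\psi'(u_i)\,dy_i$. Then use $\int\chi_\delta(X_I^Tv+s)\,dv=1/|\det X_I|$ for every $s$. □

Let $\Theta$ denote $e^{-c|a|/B}$, again with a changing constant $c$. We shall use $\int\Theta\,da\le CB$, and the fact that integrating a function of $B$ over $b$ gives at most $C$ times its integral against $B^{p-2}dB$ on $[1,\infty)$.

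**Lemma 2.** *Let $G$ and $\tilde G$ be non-negative functions of $z$ with $G\le Ce^{-|t|}$ and $\tilde G\le CG^{3/4}e^{-|t|}$. Put $\sigma=B\,\mathrm EG$. Then $\sigma\le C$ and, for $k=1,2$,*

$$\mathrm E\Big[|\det X_I|^k\prod_{i\in I}\tilde G(z_i)\Big]\le C\sigma^{3/2}B^{-p-k}\Theta.$$

*Proof.* The bound on the density of $t$ gives $\sigma\le C$. Suppose $|b|\ge1$. Rotate the predictors so that $b$ lies along a coordinate axis, and replace that column of $X_I$ by $(t_i)$. This shows that $|\det X_I|\le C|b|^{-1}\prod(1+|t_i|)$. Because $t$ has density at most $C/|b|$ and $|t|\ge|a|-C|b|$,

$$\mathrm E\Big[|\det X_I|^{4k}\prod e^{-4|t_i|}\Big]\le CB^{-p-4k}\Theta.$$

For $|b|<1$, the same bound follows from $|t|\ge|a|-C$. By Hölder's inequality, the expectation in the lemma is at most $C(\sigma/B)^{3p/4}(B^{-p-4k}\Theta)^{1/4}$. Finally, $3p/4\ge3/2$. □

*Proof of theorem 2.2:* The lower bound was obtained in the proof of theorem 2.1. For the upper bounds, let $\overline f$ and $\underline f$ be the supremum and infimum of $f(y\mid z)$ over $|y-t|\le h$. By (A2) and $h\le h_1$, we have $\overline f/\underline f\le e^{C(1+|t|)}$ and $\underline f\le C_0e^{-c_0t^2}$. Hence,

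$$\overline f\le\overline f^{\,2}/\underline f\le C\underline f^{\,3/4}e^{-|t|}.$$

We apply lemma 2 with $G=\underline f$, and write $\sigma=B\,\mathrm E\underline f$ and $\Lambda=nh/B$.

*Step 1: a bound for steep hyperplanes.* By (3), (4) and lemma 2,

$$K\le K_0:=\binom np\mathrm E\Big[|\det X_I|\prod_{i\in I}\overline f_i\Big]\le Ch^{-p}B^{-1}\Lambda^p\sigma^{3/2}\Theta.$$

Therefore, for every $B_*\ge1$,

$$\int_{B\ge B_*}K\,d\beta\le Cn^p\int_{B_*}^\infty B^{-2}dB=Cn^p/B_*.\tag{5}$$

*Step 2: using all observations in the band.* Let $\kappa=\int\psi'_+$, and let $P_*$ be the law with density $\psi'_+/\kappa$. Under $P_*$, $\psi(u)$ is uniform on an interval of length $\kappa$.

Given the design, the density of $u_j$ is at least $h\underline f_j\psi'_+$. We may thus generate the $u_j$ as follows. Place each $j$ in a random set $J$ independently with probability $\kappa h\underline f_j$. Draw $u_j$ from $P_*$ if $j\in J$, and from the remainder of its law otherwise.

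The density of $u_j$ multiplied by $\psi'_+$ is at most $h\overline f_j\psi'_+$. Consequently, with $A_j=\overline f_j/\underline f_j$,

$$\mathrm E\{\chi_\delta(S)\det H_+\}\le\mathrm E\Big[\chi_\delta(S)\sum_{I\subset J}(\det X_I)^2\prod_{i\in I}A_i\Big].$$

Ball (1989) proved that central sections of codimension $p$ of a unit cube have volume at most $2^{p/2}$. By Brunn's theorem, so do all parallel sections. Hence, given the design and $J$ with $|J|\ge p$, the density of $S$ is at most

$$C\det(X_J^TX_J)^{-1/2}=C\Big\{\sum_{I\subset J}(\det X_I)^2\Big\}^{-1/2}.$$

The Cauchy–Schwarz and Jensen inequalities and lemma 2 now give

$$\begin{aligned}
h^{-p}\mathrm E\{\chi_\delta(S)\det H_+\}&\le Ch^{-p}\,\mathrm E\Big\{\sum_{I\subset J}(\det X_I)^2\prod_{i\in I}A_i^2\Big\}^{1/2}\\
&\le Ch^{-p}\Big\{(nh)^p\,\mathrm E\Big[(\det X_I)^2\prod_{i\in I}\overline f_i^{\,2}/\underline f_i\Big]\Big\}^{1/2}\\
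&\le K_1:=Ch^{-p}B^{-1}\Lambda^{p/2}\sigma^{3/4}\Theta.
\end{aligned}$$

*Step 3: cancellation in the Hessian.* Put

$$\lambda=n\mathrm E\psi'_+(u),\qquad \Delta=n|\mathrm E\psi'(u)|,\qquad \omega=\lambda^{-1/4}+2\Delta/\lambda.$$

Note that $\lambda\ge\kappa\Lambda\sigma$. We claim that

$$K\le\min(1,\omega)K_1+Ce^{-\sqrt\lambda/96}K_0.\tag{6}$$

This follows from step 2 if $\omega\ge1$, so let $\omega<1$. Schur complements preserve the order $0\prec H\preceq H_+$. Thus, $\det H\le\{H_{11}/(H_+)_{11}\}\det H_+$ when $H\succ0$. With $\xi_j=\psi'(u_j)-\omega\psi'_+(u_j)$ and $\theta=\omega/12$, it follows that

$$1\{H\succ0\}\det H\le\big(\omega+e^{\theta\sum\xi_j}\big)\det H_+.$$

We have $|\xi_j|\le|\psi'(u_j)|\le1$, $n\mathrm E\xi_j\le-\omega\lambda/2$ and $n\mathrm E\xi_j^2\le2\lambda+\Delta\le3\lambda$. Hence,

$$\mathrm Ee^{\theta\xi_j}\le e^{-\omega^2\lambda/(48n)}\le e^{-\sqrt\lambda/(48n)}.$$

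Apply step 2 to the term containing $\omega$, and (3) and (4) to the exponential term. Because $n-p\ge n/2$, this proves (6).

*Step 4: integration.* Use $\min(1,\omega)\le\lambda^{-1/4}+(2\Delta/\lambda)^{3/4}$, $e^{-\sqrt\lambda/96}\le C\lambda^{-3/2}$ and $\lambda\ge\kappa\Lambda\sigma$ in (6). For $\Lambda\ge1$, because $p/2\le p-1$,

$$K\le Ch^{-p}B^{-1}\Theta\left\{\Lambda^{p-5/4}+\Lambda^{p-1}(\Delta/\Lambda)^{3/4}\right\}.$$

Let $q$ be the density of $y-b^Tz$. By (A3), $\int|q(a+s)-q(a)|\,da\le C|s|/B$. Because $\int\psi'=0$,

$$\mathrm E\psi'(u)=h\int\psi'(s)\{q(a+hs)-q(a)\}\,ds.$$

It follows that $\int(\Delta/\Lambda)\,da\le Ch$. By Hölder's inequality,

$$\int K\,da\le Ch^{-p}\left\{\Lambda^{p-5/4}+\Lambda^{p-1}(h/B)^{3/4}\right\}.$$

Integrating against $B^{p-2}dB$ gives, for $\varepsilon\le1$,

$$\int_{B\le\varepsilon nh}K\,d\beta\le C(\varepsilon^{1/4}+h^{3/4})\,n^{p-1}/h.\tag{7}$$

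The bound on $\mathrm EN_n(h)$ follows from (7) with $\varepsilon=1$ and (5) with $B_*=\max(1,nh)$. The last assertion follows from (7) and (5) with $B_*=nh/\varepsilon$. □

*Proof of theorem 2.3:* The lower bound is theorem 2.1. By theorem 2.2, it suffices to prove the upper bound for $h\ge h_1$, where $h_1$ is a large constant chosen below. We require from the start that $h_1\ge\max(1,\sqrt{32/c_0})$.

*Step 1: an exponential weight.* We have $T\ge w(t^2-y^2)/2$. If $|r|\le h$, then $1/2\le w\le1$, so

$$f(y\mid z)e^{-c_0T}\le C_0e^{-c_0t^2/4}.$$

Put $g=\mathrm Ee^{-c_0t^2/4}$ and $\sigma=Bg$. Bound $1\{\sum T_j<1\}$ by $e^{c_0}\prod_j e^{-c_0T_j}$. Then (3), (4) and lemma 2 give

$$K\le Cn^p\sigma^{3/2}B^{-p-1}\Theta\,\big(\mathrm Ee^{-c_0T}\big)^{n-p}.\tag{8}$$

*Step 2: the drift of $T$.* Define

$$G_h(t)=\min\{1,(e+h)e^{-2t^2/h^2}\},\qquad \mu=\mathrm EG_h(t).$$

Then $G_h(t)\ge e^{-c_0t^2/4}$, so $\mu\ge g$.

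The inequality $T<0$ requires $|y|>|t|$, and in that case $e^{-c_0T}\le e^{c_0y^2/2}$. Such values contribute at least $-Ce^{-c_0t^2/2}$ to $\mathrm E(1-e^{-c_0T}\mid z)$. If $|t|\ge2$ and $|y|\le1$, then

$$T\ge\tfrac38t^2e^{-9t^2/(8h^2)}\ge cG_h(t),$$

as is seen by treating $|t|\le h$ and $|t|>h$ separately. Also, $P(|y|\le1\mid z)\ge c$. Enlarging the constant of the negative term to cover $|t|<2$, we obtain

$$\mathrm E(1-e^{-c_0T}\mid z)\ge c_1G_h(t)-C_1e^{-c_0t^2/2},\tag{9}$$

with $c_1$ and $C_1$ independent of $h$.

For $b\ne0$, let $m$ be the density of $t$, and let $L=\min(|b|,\rho/2)$. Consider a non-empty section $\{z\in D:t=t_0\}$. Some point of $D$ has $|t-t_0|\ge c|b|$, and the cone joining it to the section lies in $D$. Parallel sections in the half of this cone nearest its base have at least $2^{2-p}$ times the volume of the base. By (A1),

$$P(|t-t_0|\le L)\ge cL\,m(t_0).$$

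For $|t-t_0|\le\rho/2$, we have $G_h(t)\ge e^{-4t_0^2/h^2}$. Hence, $m(t_0)\le C\mu L^{-1}e^{4t_0^2/h^2}$. Because $4/h^2\le c_0/8$, integration gives

$$g\le C\mu/L.\tag{10}$$

By (9) and (10), there is a constant $L_0$ such that $1-\mathrm Ee^{-c_0T}\ge c_1\mu/2$ whenever $L\ge L_0$. Take $h_1\ge2L_0$, so that this covers all $|b|\ge L_0$. If $|b|<L_0$ and $|a|$ is large, then $|t|$ is large throughout $D$, and (9) gives the same inequality directly. There is thus a radius $R$, independent of $h$, such that (8) implies

$$K\le Cn^pB^{-p-1}\Theta\,\sigma^{3/2}e^{-cn\mu}\qquad\text{for }|\beta|>R.$$

*Step 3: integration over $|\beta|>R$.* Note that $B^{-p-1}\Theta$ is integrable over $\mathbb R^p$. There are three cases.

(a) If $|b|\ge\rho/2$, then (10) gives $\mu\ge c\rho\sigma/B$. Hence, $\sigma^{3/2}e^{-cn\mu}\le C\min\{1,(B/(n\rho))^{3/2}\}$. The contribution is at most

$$Cn^p\int_1^\infty B^{-2}\min\{1,(B/(n\rho))^{3/2}\}\,dB\le Cn^{p-1}/\rho.$$

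(b) If $|b|<\rho/2$ and $\min_D|t|\ge\rho/4$, then $g\le e^{-c\rho^2}$. Because $\mu\ge g$, we have $\sigma^{3/2}e^{-cn\mu}\le CB^{3/2}g^{1/2}/n\le C/(n\rho)$. The contribution is again at most $Cn^{p-1}/\rho$.

(c) If $|b|<\rho/2$ and $\min_D|t|<\rho/4$, shrink $D$ by a fixed factor towards a point at which $|t|<\rho/4$. This shows that $P(|t|\le\rho/2)\ge c$. Because $G_h=1$ there, $\mu\ge c$, and the contribution is at most $Cn^pe^{-cn}$.

The expected number of local maxima with $|\beta|>R$ is therefore at most $C\nu_n+Cn^pe^{-cn}$.

*Step 4: the ball $|\beta|\le R$.* Because $\psi'(u)\ge1-3u^2/2$, the smallest eigenvalue of $H/n$ throughout this ball is at least

$$\lambda_{\min}\Big(\frac1n\sum x_jx_j^T\Big)-\frac C{h^2}\Big(1+\frac1n\sum y_j^2\Big).$$

For $h_1$ large enough, this is positive with probability tending to one. The ball then contains at most one local maximum.

The count outside the ball is an integer, so Markov's inequality yields $P\{N_n(h)-1>M\nu_n\}\le C/M+o(1)$ for every $M>0$. The final assertion follows because its two conditions imply $\nu_n\to0$ and $\nu_n\to\infty$, respectively. □

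*Proof of theorem 2.4:* Relabel the sample so that $z_1<\cdots<z_n$. Put $d_i=z_{i+1}-z_i$, $d_0=d_n=\infty$, and

$$\Delta_i=|y_{i+1}-y_i|,\qquad R_i=\Delta_i\min(d_{i-1},d_{i+1})/d_i.$$

We show that false maxima correspond to pairs for which $R_i$ exceeds approximately $2\rho$.

*Step 1: the large values of $R_i$.* Represent the uniform spacings by independent standard exponential variables $E_i$, and let $M_i=\min(E_{i-1},E_{i+1})/E_i$. By (A1) and (A4), for $2\le i\le n-2$, we have $R_i\le C\Delta_iM_i$ and $R_i=\{1+o_p(1)\}\Delta_iM_i$ uniformly. The two end terms $R_1$ and $R_{n-1}$ are $O_p(1)$.

The sequence $M_i$ is stationary and 2-dependent, with $P(M_i>m)=1/(2m+1)$. Two adjacent terms cannot both exceed one, and $P(M_i>m,M_{i+2}>m)=O(m^{-2})$. By the Poisson limit theorem for stationary sequences without clustering of exceedances (Leadbetter *et al.*, 1983, chapter 5), the points $(i/n,M_i/n)$ converge to a Poisson process on $(0,1)\times(0,\infty)$ with intensity $dv\,dm/(2m^2)$.

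Given the design, the marks $\Delta_i$ at non-adjacent indices are independent. By (A4), the law of $\Delta_i$ for $i/n\to v$ tends to that of $|Y-Y'|$ at the $v$th quantile of $z$. By (A2), for $s>0$, the expected number of interior indices with $M_i\le\delta n$ and $R_i>sn$ is at most $C\int_0^\delta e^{-cs^2/m^2}m^{-2}dm$, which vanishes as $\delta\to0$. Hence, the points $R_i/n$ converge to a Poisson process whose mean number of points in $(s,\infty)$ is

$$\int_0^\infty P(m|Y-Y'|>s)\,\frac{dm}{2m^2}=\frac\Gamma{2s}.\tag{11}$$

Write $A=\log n$ and fix $s>0$. With probability tending to one, the following all hold:

(a) $\max|y_j|\le A$ and $\max_{1\le i<n}d_i\le CA/n$;

(b) every interval of length $A^3/n$ contains at most $A^4$ of the $z_j$;

(c) among any three consecutive spacings $d_i$, $1\le i<n$, neither the first nor the last exceeds both of the others by a factor $n/A^5$;

(d) $R_i>sn$ implies $\Delta_i\ge1/A$.

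Statements (a) and (b) follow from standard tail bounds. Statement (c) fails with probability $O\{n(A^5/n)^2\}$, and (d) follows from $\max M_i=O_p(n)$. We work on this event, with $s=\tau$.

*Step 2: a necessary condition, uniformly in $h\ge n/A$.* On the convex set $\mathcal C=\{\beta:\max|r_j|<h\}$, the function $Q_h$ is strictly concave. We have $\sum w_j=n-o(1)$ at $\beta=0$, and $\sum w_j\le n-1+e^{-1/2}$ outside $\mathcal C$. So $\mathcal C$ contains exactly one local maximum.

Consider a local maximum outside $\mathcal C$. Stationarity gives $\sum w_jr_j(r_j-y_j)=0$. With $k=\#\{j:|r_j|\le2A\}$, it follows that $k\ge1$ and

$$\sum_{|r_j|>2A}w_jr_j^2\le kA^2/2.$$

Some residual is at least $h$ in absolute value, so $|b|\ge ch$. The $k$ predictors therefore lie in an interval of length $CA^2/n$, and $k\le A^4$ by (b). Hence, $w_jr_j^2\le A^6$ for every $j$. With $\ell=2A^3$, every observation then satisfies

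$$|r_j|\le\ell\qquad\text{or}\qquad|r_j|\ge\{2-o(1)\}\rho.$$

Call those of the first kind the *core*. Because $t_j$ is monotone in $j$, the core consists of consecutive indices. It has at least two members, because $H\succeq0$ and $\psi'(u_j)<0$ outside the core. Its internal spacings are at most $4\ell/|b|$, while an adjoining spacing is at least $h/(2|b|)$. By (c), the core is exactly a pair $\{i,i+1\}$.

Put $\zeta_j=z_j-z_i$. The conditions $S=0$ and $H\succeq0$ give

$$w_{i+1}r_{i+1}d_i=-\sum\nolimits' w_jr_j\zeta_j,\qquad \sum\nolimits' w_j(u_j^2-1)\zeta_j^2\le d_i^2,$$

where primes indicate sums outside the core. For those indices, $|r_j|\le2|b\zeta_j|$ and $u_j^2-1\ge\log h$. Thus, $|r_{i+1}|\le C|b|d_i/\log h$, and the same bound holds for $|r_i|$ by symmetry.

Because $y_{i+1}-y_i=bd_i+r_{i+1}-r_i$, we conclude that $|b|d_i=\{1+o(1)\}\Delta_i$. The residuals of the neighbouring observations are at most $|b|d_{i-1}+3\ell$ and $|b|d_{i+1}+3\ell$ in absolute value. Therefore,

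$$|r_i|+|r_{i+1}|=o(\Delta_i),\qquad R_i\ge\{2-o(1)\}\rho.\tag{12}$$

*Step 3: a sufficient condition, for $h=\tau n/\sqrt{\log n}$.* Here, $\rho\sim\tau n$. Fix $0<\varepsilon<1$, suppose that $R_i\ge2(1+\varepsilon)\rho$, and consider the box

$$\mathcal B_i=\{\beta:|r_i|,|r_{i+1}|\le\varepsilon\Delta_i/8\}.$$

On this box, $|b|d_i\ge(1-\varepsilon/4)\Delta_i$. For large $n$, every other observation therefore has $u_j^2\ge(4+3\varepsilon)\log h$. By (a), $|b|\ge cn^2/A$, so (b) shows that at most $A^4$ observations have $|u_j|\le A$. Treating these separately from the rest, we obtain

$$\sum\nolimits' w_j\le\sum\nolimits' w_ju_j^4\le h^{-2-\varepsilon}\qquad\text{on }\mathcal B_i.$$

By (d), this is smaller than $1-\exp\{-\varepsilon^2\Delta_i^2/(128h^2)\}$. As in the proof of theorem 2.1, the box contains a local maximum in its interior.

For $v\ne0$, put $\bar v=\max(|x_i^Tv|,|x_{i+1}^Tv|)$. Linear extrapolation gives $|x_j^Tv|\le C\bar v|r_j|/\Delta_i$ for the other observations. Consequently, on the box,

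$$v^THv\ge\bar v^2\Big\{\tfrac12-Ch^2\Delta_i^{-2}\sum\nolimits' w_ju_j^4\Big\}>0.$$

So the box contains exactly one local maximum. It lies outside $\mathcal C$, and its core is $\{i,i+1\}$.

*Step 4: conclusion.* Unless some $R_i$ lies in $[2(1-\varepsilon)\rho,\,2(1+\varepsilon)\rho]$, steps 2 and 3 show that $N_n(h)-1=\#\{i:R_i>2\rho\}$. By (11), the limiting probability of the exception vanishes as $\varepsilon\to0$. Taking $s=2\tau$ in (11) proves the Poisson limit.

If $\max R_i<2(1-\varepsilon)\tau n$, then (12) excludes false maxima simultaneously for all $h\ge\tau n/\sqrt{\log n}$. Conversely, $h_n^*\le\tau n/\sqrt{\log n}$ implies $N_n(\tau'n/\sqrt{\log n})=1$ for every $\tau'>\tau$. Letting $\varepsilon\to0$ and $\tau'\to\tau$ gives the limit law of $h_n^*$. □
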